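# Efficient Transformers Need Nearly Quadratic Cost on Symmetric Tasks That Small Recurrent Models Solve

Claude

*Autonomous unpublished manuscript*

## Abstract

Linformer and Performer replace attention by sums over the sequence. They are universal for equivariant functions because they can implement the Sumformer, but the required width grows with the sequence length $n$. One might hope that it grows only for tasks that force every model to remember much of its input. We show that this is false. For every $\gamma>0$ we give an explicit permutation-invariant function that a recurrent model approximates uniformly with polylogarithmic memory and time per token. Sumformers and Performers of any depth, with arbitrary token-wise maps, need $n^{1-\gamma}$ bits of accumulators to improve noticeably on a constant output. This is nearly optimal, and a corresponding bound holds for Linformer. Polynomial lower bounds persist under arbitrary positional encodings and for every architecture composed of equivariant layers. The same bounds hold for a Boolean function that two recurrent passes compute exactly. We also prove a separation for continuous networks of infinite precision.

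## 1 Introduction

Self-attention compares all pairs of tokens, so its cost is quadratic in the sequence length $n$. Two families of models avoid this cost by compressing the sequence. Efficient Transformers such as Linformer (Wang et al., 2020) and Performer (Choromanski et al., 2021) compress it into a few sums. Recurrent models compress it into a state that is updated token by token.

Alberti et al. (2023) isolated the first mechanism in the *Sumformer*, which sends token $x_i$ to $\psi(x_i,\sum_j\phi(x_j))$. They used it to prove that Linformer and Performer approximate every continuous equivariant function on a compact set in the supremum norm. The latent dimension of their continuous construction grows polynomially with $n$, and they asked how it trades against the number of layers.

Some growth is unavoidable, since some functions force every model to move much information from one half of the sequence to the other. What matters for the design of efficient architectures is whether this is the only obstacle. *Suppose a task ignores the order of the tokens and can be solved in nearly linear time with little memory. Can a small efficient Transformer of moderate depth solve it?*

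There are reasons to expect so. Sums ignore order, a few successive sums find maxima and medians by binary search, and in several streaming models linear sketches are as strong as arbitrary algorithms. We show that the answer is no, by almost the largest possible margin.

### 1.1 Summary of contributions

Our task is to estimate the largest fraction of tokens that lie on a common hyperplane over a finite field. Tokens have $O(\log n)$ bits. One recurrent pass solves this task with polylogarithmic memory, and two passes solve an exact Boolean version (Sec. 3). For both versions we prove the following bounds (Sec. 4), without restricting the token-wise maps.

| Architecture | Resource | Lower bound |
|---|---|---|
| Sumformer, Performer | accumulator bits in all layers | $n^{1-\gamma}$ |
| Linformer of depth $L$, projected length $k$, width $d'$, precision $b$ | $L^2kd'b^2$ | $n^{1-\gamma}$ |
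| Any composition of equivariant layers | memory of all layers | $n^{1/2-\gamma}$ |
| Sumformer, Performer, Linformer with any positional encoding | accumulator bits in all layers | $n^{1/5-\gamma}$ |

The first row is nearly optimal, because $O(n\log n)$ bits suffice for every equivariant function of these tokens. The third row shows that no better equivariant pooling can close the gap. An efficient model for this symmetric task has to break the symmetry internally.

Finally, we treat continuous networks with exact real arithmetic. At any depth they need total latent dimension $\Omega(\sqrt n)$ to multiply $n$ unit complex numbers (Sec. 4.5).

### 1.2 Related work

For a single sum, as in Deep Sets (Zaheer et al., 2017), universality requires a latent dimension that grows linearly with $n$ (Wagstaff et al., 2022; Syed et al., 2026). For several layers, Sanford et al. (2024) and Ye et al. (2026) prove lower bounds for linear attention by communication arguments. The closest result is due to Bhattacharyya (2026), who obtains nearly linear lower bounds for stacked Deep Sets on invariant functions such as collision detection. His reduction from set disjointness also makes these functions hard for recurrent models. Our functions have polylogarithmic two-party communication complexity, so such a reduction cannot apply to them.

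Li et al. (2014) showed that streaming algorithms which tolerate deletions and very long streams can be replaced by linear sketches. Kallaugher and Price (2020) separated the two models on restricted streams. Their bounds allow randomized sketches, but not adaptive ones. Feldman et al. (2006) simulated one-pass algorithms for total symmetric functions by one round of unordered merging, and showed that this fails for promise problems. A deep Sumformer is a fully adaptive deterministic linear sketch. To our knowledge, no exponential separation between such sketches and streaming was known for a symmetric function. Our result also shows that the polynomial equivalence of communication and linear queries for XOR functions (Hatami et al., 2018) has no analogue for unions of multisets.

Several ingredients come from earlier work. The recurrent algorithm is the merge-and-reduce method of Bagchi et al. (2007). We reweight leverage scores as in Cohen et al. (2015). Gribelyuk et al. (2025) pass from real to integer inputs of polynomial size by adding constraints that smooth the kernel lattice of a sketch. We follow that idea, and obtain polylogarithmic rounding error from the reverse Minkowski theorem. Finding equal subset sums with sunflowers goes back to Erdős and Sárközy (1992). The continuous result combines the argument of Hobby and Rice (1965) with a cup-product argument of the kind used by Gromov (2010).

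## 2 Preliminaries

This section defines the architectures and states two theorems that we use. We identify a multiset over a finite set $A$ with its vector of multiplicities in $\mathbb N_0^A$. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_I$ for the indicator of $I\subseteq A$.

### 2.1 Sumformer and efficient Transformers

**Definition 2.1 (Deep Sumformer).** Let $G$ be a finite abelian group. An *additive layer* is a map
$$[h_1,\dots,h_n]\mapsto[\psi(h_1,\Sigma),\dots,\psi(h_n,\Sigma)],\qquad \Sigma=\sum_{j=1}^n\phi(h_j)\in G.$$
The maps $\phi,\psi$ and the sets of hidden values are arbitrary. In a *positional* additive layer, $\phi$ and $\psi$ also receive the position of their token. A *deep Sumformer* is a composition of additive layers with groups $G_1,\dots,G_L$. Its *budget* is $C=\sum_\ell\log_2|G_\ell|$.

The main example is $G=\mathbb Z_{2^b}^{d'}$, which describes $d'$ fixed-point accumulators of $b$ bits each. Then $C=Ld'b$. Only the sums have limited precision. Feed-forward blocks and residual connections are part of $\phi$ and $\psi$. Some limit on precision is needed, because one real sum can encode any multiset over a finite alphabet.

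In a Performer head with feature map $a$, tokens interact only through $\sum_j a(h_jW_K)^\top h_jW_V$ and the normalizer $\sum_j a(h_jW_K)$. Hence a Performer with fixed-point accumulators is a deep Sumformer, for every draw of its random features.

**Definition 2.2 (Projection layer).** Let $E\in\mathbb Z_{2^b}^{k\times n}$, and let $\phi$ take values in $\mathbb Z_{2^b}^{d'}$. A *projection layer* computes $\Sigma_j=\sum_iE_{ji}\phi(h_i)$ for $j=1,\dots,k$ and sends $h_i$ to $\psi(h_i,\Sigma_1,\dots,\Sigma_k)$.

A fixed-point Linformer block has this form: stack its projection matrices in $E$, and let $\phi$ list the keys and values. Every projection layer is a positional additive layer.

The list of all sums computed on an input is its *transcript*. Given a transcript, we can compute the hidden values of any token $x$ at position $i$ with the sums held fixed. Let $\sigma_i(x)\in G_1\times\dots\times G_L$ list the resulting summands. We call the $\sigma_i$ the *frozen maps*. For non-positional layers they do not depend on $i$.

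**Lemma 2.3 (Freezing).** *Let $\sigma_i$ be the frozen maps for the transcript of $X$. If $\sum_i\sigma_i(x_i')=\sum_i\sigma_i(x_i)$, then $X'$ has the same transcript as $X$, and the outputs agree at every position where $x_i'=x_i$.*

*Proof.* If the first $\ell-1$ sums agree, then the summands of layer $\ell$ on $X'$ are the frozen ones. So the $\ell$-th sums agree as well. Each output depends only on its token, its position and the transcript. ∎

### 2.2 Recurrent models and equivariant layers

**Definition 2.4 (Scan).** A *scan with memory $c$* has at most $2^c$ states. Starting from a fixed state, it computes $\zeta_i=\delta_i(\zeta_{i-1},h_i)$ for $i=1,\dots,n$ and returns $\rho(\zeta_n,h_n)$. A second scan may start from the final state of the first.

**Definition 2.5 (Equivariant layer).** A sequence-to-sequence map is *equivariant* if it commutes with all permutations of the positions. It has *memory $c$* if a scan with memory $c$ computes its last output.

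An additive layer has memory $\log_2|G|$. The definition also covers finite-precision max pooling and top-$k$ pooling, pooling in any finite commutative monoid, and any bidirectional finite-state recurrent layer that is equivariant.

### 2.3 Lattices and sunflowers

The determinant of a lattice is its covolume in its own span. The zero lattice has determinant $1$.

**Theorem 2.6 (Reverse Minkowski; Regev and Stephens-Davidowitz, 2024).** *Let $\mathcal L$ be a lattice of rank $r\ge1$ whose sublattices all have determinant at least $1$. Then for $t\ge10(\log_2r+2)$,*
$$\sum_{w\in\mathcal L}e^{-\pi t^2\|w\|_2^2}\le\tfrac32 .$$

A *sunflower* is a family of sets in which any two have the same intersection. Removing this intersection leaves disjoint sets, called *petals*.

**Theorem 2.7 (Alweiss et al., 2021; in this form Bell et al., 2021).** *There is a constant $K$ such that, for all $w,t\ge2$, every family of at least $(Kt\log w)^w$ distinct $w$-element sets contains a sunflower with $t$ petals.*

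## 3 Subspace detection

Fix $\gamma\in(0,1/5)$ and an even integer $m\ge12/\gamma$. Put $\nu=m+2$ and $d=\nu(m+1)+2$. For each $n$, let $p$ be the least prime with $p^m\ge n$. By Bertrand's postulate,
$$(p/2)^m\le n\le p^m .$$
Throughout, $n$ is sufficiently large in terms of $\gamma$. Implied constants depend only on $\gamma$.

**Definition 3.1 (Subspace detection).** Tokens are vectors in $\mathbb F_p^d$. For a sequence $X$ of $n$ tokens and a linear subspace $F$, let $\mu_X(F)$ be the fraction of tokens in $F$. Set
$$f(X)=\max_{F\ne\mathbb F_p^d}\mu_X(F),\qquad 
g(X)=\begin{cases}1&\text{if }\mu_X(F)>\dim F/d\text{ for some }F,\\0&\text{otherwise.}\end{cases}$$
A network *solves subspace detection* if its last output approximates one of these two functions within $0.49$ in the supremum norm.

Both functions are permutation invariant, and the constant output $1/2$ already has error at most $1/2$. The condition in $g$ is the finite-field form of the threshold for robust subspace recovery (Hardt and Moitra, 2013).

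**Theorem 3.2 (Recurrent models).** *For $0<\varepsilon<1$, one scan approximates $f$ uniformly within $\varepsilon$, with memory and time per token $(\varepsilon^{-1}\log n)^{O(1)}$. Two scans compute $g$ exactly, with memory and time per token $(\log n)^{O(1)}$.*

*Proof sketch.* The first scan maintains a small weighted subset that approximates the mass of every subspace. If some subspace witnesses $g=1$, then so does one spanned by stored tokens. The second scan counts the tokens in each such subspace. Appendix A gives the full proof. ∎

The hard inputs consist of labelled examples $(s,y)\in\mathbb F_p^{d-1}\times\mathbb F_p$. For $\theta\in\mathbb F_p^{d-1}$, let $H_\theta$ be the hyperplane $y=\langle\theta,s\rangle$. The next two lemmas are proved in Appendix B.

**Lemma 3.3 (Alphabet).** *For every integer $q$ with $p^7\le q\le p^m$ there are $s_1,\dots,s_q\in\mathbb F_p^{d-1}$ such that any $\nu$ of them are linearly independent and every hyperplane of $\mathbb F_p^{d-1}$ contains at most $2q/p$ of them.*

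Given $q$, let $A=\{s_1,\dots,s_q\}\times\mathbb F_p$ and $N=|A|=pq$. We call the elements of $A$ *letters*. They are nonzero, and every hyperplane of $\mathbb F_p^d$ contains at most a fraction $2/p$ of them.

The second lemma says that even a nearly linear number of real linear constraints allows the uniform weights on $A$ to be moved almost entirely onto one hyperplane.

**Lemma 3.4 (Real planting).** *Let $V\subseteq\mathbb R^A$ be a subspace of codimension at most $N/p^7$. There are $\theta$ and $v\in V$ with*
$$\|v\|_\infty\le p,\qquad 1+v_a\ge\frac1p\ \ (a\in A),\qquad \sum_{a\notin H_\theta}(1+v_a)\le\frac{4N}p .$$

## 4 Lower bounds

We now prove the main theorems. Call $(X,X')$ a *fooling pair* for a network if $X$ has no zero token, $f(X)=o(1)$, $f(X')=1-o(1)$, and the last outputs on $X$ and $X'$ coincide. All our $o(1)$ terms are uniform over the networks considered. For large $n$ such a pair has $g(X)=0$ and $g(X')=1$. A network with a fooling pair therefore does not solve subspace detection.

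### 4.1 Sumformer and Performer

Lemma 3.4 gives real weights, whereas an input needs integer multiplicities with exactly the right sums. The multiplicities have to exceed the rounding error, so a polynomial rounding error would cost a polynomial factor in the lower bound. The following lemma avoids this loss.

**Lemma 4.1 (Rounding).** *Let $N\ge2$, and let $\Lambda\subseteq\mathbb Z^N$ be a sublattice of index at most $2^c$. There is a subspace $V\subseteq\mathbb R^N$ of codimension at most $c$ such that every point of $V$ is within $O(\log^2N)$ of $\Lambda$ in the maximum norm.*

*Proof sketch.* Let $V$ be the span of a sublattice that minimizes $\det/2^{\mathrm{rank}}$. Twice its dual satisfies the hypothesis of Theorem 2.6. Consequently, a discrete Gaussian of width $O(\log N)$ on this sublattice stays close to its centre, wherever in $V$ the centre lies. Appendix B gives the full proof. ∎

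For a given $M$, call $u\in\mathbb N_0^A$ *planted* if it has $MN$ elements, of which at most $5MN/p$ lie outside some $H_\theta$.

**Lemma 4.2 (Integer planting).** *Let $M$ be an integer with $p^2\le M\le n/N$. Let $\sigma:\mathbb Z^A\to G$ be a homomorphism with $\log_2|G|\le N/(2p^7)$. Then some planted $u$ satisfies $\sigma(u)=\sigma(M\mathbf 1)$.*

*Proof.* Let $\Lambda$ consist of all $z\in\ker\sigma$ whose coordinate sum is divisible by $n^3$. Its index is at most $n^3|G|\le2^{N/p^7}$, because $N\ge p^8$. Take $V$ from Lemma 4.1, and then $\theta$ and $v$ from Lemma 3.4. There is $z\in\Lambda$ with
$$\|z-Mv\|_\infty=O(\log^2n)\le M/p .$$
The coordinate sum of $z$ has absolute value at most $2NMp<n^3$, so it is zero. Thus $u=M\mathbf 1+z$ has coordinate sum $MN$ and satisfies $\sigma(u)=\sigma(M\mathbf 1)$. Moreover $u_a\ge M(1+v_a)-M/p\ge0$. The mass of $u$ outside $H_\theta$ is at most $4MN/p+MN/p$. ∎

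**Theorem 4.3 (Sumformer and Performer).** *A deep Sumformer that solves subspace detection has budget at least $n^{1-\gamma}$, whatever its depth.*

*Proof.* Suppose $C<n^{1-\gamma}\le p^{m-12}$. Take $q=p^{m-5}$, so that $N=p^{m-4}$ and $C\le N/(2p^7)$. Let $M=\lfloor(n-1)/N\rfloor\ge p^2$. Let $X$ list every letter $M$ times, followed by $n-MN$ further letters. This suffix has length between $1$ and $N=o(n)$, so $f(X)\le2/p+o(1)$.

Extend the frozen map of $X$ additively to $\mathbb Z^A$, and take $u$ from Lemma 4.2. Let $X'$ list $u$, followed by the same suffix. Then $f(X')\ge1-5/p-o(1)$. By Lemma 2.3, $(X,X')$ is a fooling pair. ∎

#### 4.1.1 Network size

With accumulators of $b=n^{o(1)}$ bits, Theorem 4.3 gives $Ld'\ge n^{1-\gamma-o(1)}$. A standard forward pass performs $nLd'$ additions, so its cost is at least $n^{2-\gamma-o(1)}$. No trade-off between depth and latent dimension avoids this.

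Conversely, one layer with budget $O(n\log n)$ computes every equivariant function of these tokens. Encode the tokens injectively in a prime field whose size is polynomial in $n$ and exceeds $\max(n,p^d)$. By Newton's identities, the first $n$ power sums determine the multiset.

### 4.2 Linformer

Linformer weights different positions differently. We remove this difference by grouping positions into sets with equal total weights.

**Theorem 4.4 (Linformer).** *If $L$ projection layers with parameters $k,d',b$ solve subspace detection, then $L^2kd'b^2\ge n^{1-\gamma}$.*

*Proof.* Put $C_1=Lkb$ and $C_2=Ld'b$, and suppose $C_1C_2<n^{1-\gamma}\le p^{m-12}$. Take $q=2p^7C_2$, $M=p^2$ and $t=MN=2p^{10}C_2\le n$.

Stack the $L$ projection matrices. The columns lie in a group of order $2^{C_1}$. Let $w=C_1+1$. Among any $n'\ge w$ positions, at least $\binom{n'}w2^{-C_1}\ge(n'/2w)^w$ subsets of size $w$ have the same column sum. If $n'\ge2wKt\log w$, Theorem 2.7 finds a sunflower among these subsets. Its $t$ petals are disjoint and nonempty, and have equal sizes and equal column sums.

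Starting from positions $1,\dots,n-1$, remove such families of $t$ petals for as long as possible. Only $O(C_1t\log n)=o(n)$ positions remain. Put fixed letters there and at position $n$.

For a multiset $u$ of $t$ letters, define $X(u)$ as follows: in every family, and for every letter $a$, fill $u_a$ of the petals with $a$. On the union of the petals, the empirical distribution is $u/t$.

Freeze the sums on $X(M\mathbf 1)$. Hidden values then depend only on the letter. Let $\phi_\ell(a)$ be the frozen feature of $a$ in layer $\ell$. The $j$-th frozen sum of this layer on $X(u)$ has the form
$$\beta_{\ell j}+\alpha_{\ell j}\sum_{a\in A}u_a\phi_\ell(a),$$
where $\alpha_{\ell j}$ and $\beta_{\ell j}$ do not depend on $u$. The map $u\mapsto(\sum_au_a\phi_\ell(a))_\ell$ takes values in a group of order $2^{C_2}$, and $C_2\le N/(2p^7)$. Lemma 4.2 gives a planted $u$ with the same image as $M\mathbf 1$. By Lemma 2.3, $(X(M\mathbf 1),X(u))$ is a fooling pair. ∎

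For $L,b=n^{o(1)}$, the $nkd'$ multiplications in one layer again amount to at least $n^{2-\gamma-o(1)}$.

### 4.3 Arbitrary equivariant layers

**Theorem 4.5 (Equivariant networks).** *If a composition of equivariant layers with memories $c_1,\dots,c_L$ solves subspace detection, then $c_1+\dots+c_L\ge n^{1/2-\gamma}$.*

*Proof sketch.* If two sets of letters of equal size drive all scans to the same states, then exchanging them leaves the hidden value of every letter unchanged. These exchanges span a subspace of small codimension. We follow the direction given by Lemma 3.4 one exchange at a time. Appendix C gives the full proof. ∎

For $L=1$, this says that a scan whose output is *exactly* invariant needs polynomial memory. The scan of Theorem 3.2 is invariant only up to $2\varepsilon$, and this slack reduces the memory to polylogarithmic.

### 4.4 Positional encodings

A recurrent model sees the order of the tokens. Giving an efficient Transformer the same information does not close the gap.

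**Theorem 4.6 (Positional encodings).** *A composition of positional additive layers that solves subspace detection has budget at least $n^{1/5-\gamma}$.*

*Proof sketch.* We start from random labels and set aside many small blocks of positions. An entropy argument shows that each block is likely to be able to compensate for one changed label elsewhere. We then move all other tokens onto a random $H_\theta$. Their effects on the sums mostly cancel, and the blocks absorb the remainder exactly. Appendix D gives the full proof. ∎

### 4.5 Infinite precision

A *continuous deep Sumformer* has continuous maps $\phi_\ell,\psi_\ell$ and exact sums in $\mathbb R^{d_\ell}$. This includes Performers as defined by Alberti et al. (2023). Let $\mathbb T\subset\mathbb C$ be the unit circle. The product of $n$ tokens in $\mathbb T$ is computed by the recurrence $\zeta_i=x_i\zeta_{i-1}$, which has one complex state.

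**Theorem 4.7 (Continuous networks).** *Let $\mathcal S$ be a continuous deep Sumformer of total latent dimension $Q=\sum_\ell d_\ell\ge1$. For every $n\ge(Q+1)(Q+2)$,*
$$\sup_{X\in\mathbb T^n}\max_i|\mathcal S(X)_i-x_1\cdots x_n|\ge1 .$$

*Proof sketch.* Some transcript is compatible with every choice of the tokens in a block of $Q+2$ positions. For its frozen map, the Borsuk–Ulam theorem gives two lists of at most $Q+2$ tokens with equal sums and opposite products. Appendix E gives the full proof. ∎

## 5 Conclusion

Sums make efficient Transformers universal, but they do not capture efficient computation, even on symmetric tasks. Subspace detection has a nearly linear-time algorithm with polylogarithmic memory. Yet a Sumformer or Performer needs almost as many accumulator bits for it as for storing the whole input.

Our bounds concern the supremum norm, as do the universality theorems that motivate them. They give no average-case hardness, since a small random sample estimates $f$ with high probability. The constants grow quickly as $\gamma\to0$, and we make no claim about training. We do not know whether the exponents in Theorems 4.5–4.7 are optimal.

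## References

Alberti, S., Dern, N., Thesing, L., Kutyniok, G. Sumformer: Universal approximation for efficient Transformers. arXiv:2307.02301, 2023.

Alweiss, R., Lovett, S., Wu, K., Zhang, J. Improved bounds for the sunflower lemma. *Ann. of Math.* 194, 2021.

Bagchi, A., Chaudhary, A., Eppstein, D., Goodrich, M. T. Deterministic sampling and range counting in geometric data streams. *ACM Trans. Algorithms* 3, 2007.

Bell, T., Chueluecha, S., Warnke, L. Note on sunflowers. *Discrete Math.* 344, 2021.

Bhattacharyya, D. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.

Choromanski, K., et al. Rethinking attention with Performers. *ICLR*, 2021.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., Sidford, A. Uniform sampling for matrix approximation. *ITCS*, 2015.

Erdős, P., Sárközy, A. Arithmetic progressions in subset sums. *Discrete Math.* 102, 1992.

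Feldman, J., Muthukrishnan, S., Sidiropoulos, A., Stein, C., Svitkina, Z. On the complexity of processing massive, unordered, distributed data. arXiv:cs/0611108, 2006.

Gribelyuk, E., Lin, H., Woodruff, D. P., Yu, H., Zhou, S. Lifting linear sketches: Optimal lower bounds and adversarial robustness. *STOC*, 2025.

Gromov, M. Singularities, expanders and topology of maps, Part 2. *Geom. Funct. Anal.* 20, 2010.

Hardt, M., Moitra, A. Algorithms and hardness for robust subspace recovery. *COLT*, 2013.

Hatami, H., Hosseini, K., Lovett, S. Structure of protocols for XOR functions. *SIAM J. Comput.* 47, 2018.

Hobby, C. R., Rice, J. R. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

Kallaugher, J., Price, E. Separations and equivalences between turnstile streaming and linear sketching. *STOC*, 2020.

Li, Y., Nguyen, H. L., Woodruff, D. P. Turnstile streaming algorithms might as well be linear sketches. *STOC*, 2014.

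Regev, O., Stephens-Davidowitz, N. A reverse Minkowski theorem. *Ann. of Math.* 199, 2024.

Sanford, C., Hsu, D., Telgarsky, M. Transformers, parallel computation, and logarithmic depth. *ICML*, 2024.

Syed, A., Nambiar, A., Siegel, J. W. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377, 2026.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Osborne, M. A., Posner, I. Universal approximation of functions on sets. *JMLR* 23, 2022.

Wang, S., Li, B. Z., Khabsa, M., Fang, H., Ma, H. Linformer: Self-attention with linear complexity. arXiv:2006.04768, 2020.

Ye, X., He, X., Liao, C., Wu, C., Lu, P. A provable expressiveness hierarchy in hybrid linear-full attention. arXiv:2602.01763, 2026.

Zaheer, M., et al. Deep Sets. *NeurIPS*, 2017.

## A Proof of the result for recurrent models

*Proof of Theorem 3.2.* We first halve a list of $2t$ tokens. Pair the tokens, keep a random member of each pair, and double its weight. For a fixed subspace, the change in weight is a sum of $t$ independent centred variables bounded by $1$. A subspace meets the list in the same tokens as the span of those tokens does. Hence only $(2t+1)^d$ subspaces need to be considered. By Hoeffding's inequality, some choice changes the weight of every subspace by $O(\sqrt{t\log t})$. The method of conditional expectations finds such a choice in time $(t\log n)^{O(1)}$.

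The scan keeps buffers $0,\dots,\lfloor\log_2n\rfloor$. Tokens in buffer $j$ have weight $2^j$, and new tokens enter buffer $0$. When a buffer reaches $2t$ tokens, it is halved and the survivors move to the next buffer. Buffer $j$ is halved at most $n/(2^{j+1}t)$ times. The stored weights, divided by $n$, therefore define a measure $\hat\mu$ with
$$|\hat\mu(F)-\mu_X(F)|=O\big(\log n\,\sqrt{(\log t)/t}\big)\qquad\text{for all subspaces }F.$$
This is at most $\varepsilon$ for some $t=O((\varepsilon^{-1}\log n)^3)$.

Call the subspaces spanned by stored tokens, including $\{0\}$, *candidates*. There are $(t\log n)^{O(1)}$ of them. The maximum of $\hat\mu$ over proper subspaces is attained at a candidate, and it is within $\varepsilon$ of $f(X)$.

For $g$, take $\varepsilon=1/(2d)$. Suppose $\mu_X(F)>\dim F/d$, and let $F'$ be the span of the stored tokens in $F$. Then $\hat\mu(F')=\hat\mu(F)$. Either $F'=F$, or
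$$\mu_X(F')\ge\mu_X(F)-\frac1d>\frac{\dim F-1}d\ge\frac{\dim F'}d .$$
So $g(X)=1$ exactly when a candidate witnesses it. The second scan keeps one exact counter for each candidate. ∎

## B Proofs of the planting and rounding lemmas

*Proof of Lemma 3.3.* Choose the $s_j$ independently and uniformly. A fixed nontrivial linear combination of them vanishes with probability $p^{-(d-1)}$. Hence some $\nu$ of them are dependent with probability at most $q^\nu p^\nu p^{-(d-1)}\le1/p$. By the Chernoff bound, some hyperplane contains more than $2q/p$ of them with probability at most $p^{d-1}e^{-q/(3p)}=o(1)$. ∎

*Proof of Lemma 3.4.* By shrinking $V$, assume that its codimension is $r=\lfloor N/p^7\rfloor$. Let $w_a\in\mathbb R^r$, for $a\in A$, be the rows of a basis matrix of $V^\perp$. The subspaces that satisfy the conclusion form a closed subset of the Grassmannian, because $v$ is bounded and $\theta$ ranges over a finite set. By density, we may therefore assume that any $r$ rows are independent.

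**Reweighting.** Put $\lambda=p^{-6}$, which exceeds $r/N$. On $[0,\infty)^A$ consider
$$\Psi(t)=\lambda\sum_at_a+\ln\det\Big(\sum_ae^{-t_a}w_aw_a^\top\Big).$$
In the Cauchy–Binet expansion of the determinant, keep only the term of the $r$ smallest $t_a$. This gives $\Psi(t)\ge(\lambda-r/N)\sum_at_a-\text{const}$, so $\Psi$ has a minimizer $t$.

Let $\Omega=\operatorname{diag}(e^{-t_a/2})$, and let $\Pi$ be the orthogonal projection onto $\Omega V^\perp$. Then $\partial_a\Psi=\lambda-\Pi_{aa}$. By minimality, $\Pi_{aa}\le\lambda$ for all $a$, with equality whenever $t_a>0$. Since $\operatorname{tr}\Pi=r$, at most $r/\lambda\le N/p$ letters have $t_a>0$.

**Choice of the hyperplane.** Let $\theta$ be uniform, and define $\chi\in\mathbb R^A$ by $\chi_a=p-1$ on $H_\theta$ and $\chi_a=-1$ elsewhere. Fix $a$ and write
$$(\Pi\chi)_a=\sum_{j=1}^q\xi_j,\qquad \xi_j=\sum_{y\in\mathbb F_p}\Pi_{a,(s_j,y)}\,\chi_{(s_j,y)} .$$
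Each $\xi_j$ is centred and depends only on $\langle\theta,s_j\rangle$. So the $\xi_j$ are $\nu$-wise independent. By Cauchy–Schwarz,
$$|\xi_j|\le\beta_j:=p\Big(\sum_y\Pi_{a,(s_j,y)}^2\Big)^{1/2},\qquad\sum_j\beta_j^2=p^2\Pi_{aa}\le p^{-4}.$$
The $\nu$-th moment of $\sum_j\xi_j$ is the same as under full independence. As $\nu$ is even, convexity bounds it by the corresponding moment of $\sum_j\pm\beta_j$ with independent signs. By Khintchine's inequality, this is at most $(\nu p^{-4})^{\nu/2}$. Markov's inequality and $N\le p^{m+1}$ now give
$$\Pr\big[\|\Pi\chi\|_\infty>1/p\big]\le N\nu^{\nu/2}p^{-\nu}\le\nu^{\nu/2}/p<1 .$$

Fix $\theta$ with $\|\Pi\chi\|_\infty\le1/p$, and set
$$v=(1-2/p)\,\Omega(\chi-\Pi\chi).$$
Since $\chi-\Pi\chi$ is orthogonal to $\Omega V^\perp$, we have $v\in V$. The diagonal of $\Omega$ lies in $(0,1]$, so $\|v\|_\infty\le p$ and
$$v_a\ge-(1-2/p)(1+1/p)\ge-1+1/p .$$
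Outside $H_\theta$ we have $v_a\le0$. If in addition $t_a=0$, then $1+v_a\le1-(1-2/p)(1-1/p)\le3/p$. The sum of $1+v_a$ outside $H_\theta$ is thus at most $N/p+3N/p$. ∎

*Proof of Lemma 4.1.* Choose a sublattice $\Lambda'\subseteq\Lambda$ that minimizes $\det(\Lambda')\,2^{-\operatorname{rank}\Lambda'}$. A minimizer exists because the squared determinants are positive integers. Let $r$ be its rank and $V$ its span. Comparison with $\Lambda$ gives
$$2^{-r}\le\det(\Lambda')\,2^{-r}\le2^{c-N},$$
so $V$ has codimension at most $c$. If $r=0$, there is nothing more to prove.

Let $\Lambda^*\subset V$ be the dual of $\Lambda'$, and let $\mathcal M\subseteq\Lambda^*$ be a primitive sublattice of rank $j$. The orthogonal projection of $\Lambda'$ onto the span of $\mathcal M$ is the dual of $\mathcal M$. Hence $\Lambda'\cap\mathcal M^\perp$ has rank $r-j$ and determinant $\det\Lambda'\cdot\det\mathcal M$. Minimality gives $\det\mathcal M\ge2^{-j}$. Every sublattice has finite index in a primitive one, so all sublattices of $2\Lambda^*$ have determinant at least $1$. With $\tau=20(\log_2N+2)$, Theorem 2.6 yields
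$$\sum_{w\in\Lambda^*\setminus\{0\}}e^{-\pi\tau^2\|w\|_2^2}\le\tfrac12 .$$

For $v\in V$, Poisson summation gives
$$\Theta(v):=\sum_{z\in\Lambda'}e^{-\pi\|z-v\|_2^2/\tau^2}=\frac{\tau^r}{\det\Lambda'}\sum_{w\in\Lambda^*}e^{-\pi\tau^2\|w\|_2^2}\,e^{2\pi i\langle w,v\rangle}.$$
Any two values of $\Theta$ on $V$ therefore differ by a factor of at most $3$.

Draw $z\in\Lambda'$ with probability $e^{-\pi\|z-v\|_2^2/\tau^2}/\Theta(v)$. For $u\in V$, completing the square shows
$$\mathbb E\,e^{\langle u,z-v\rangle}=e^{\tau^2\|u\|_2^2/(4\pi)}\,\frac{\Theta(v+\tau^2u/(2\pi))}{\Theta(v)}\le3e^{\tau^2\|u\|_2^2/(4\pi)} .$$
Apply this to the projections onto $V$ of the $2N$ vectors $\pm e_i/\tau$, and add the results. We obtain $\mathbb E\,e^{\|z-v\|_\infty/\tau}\le7N$. Some $z$ therefore has $\|z-v\|_\infty\le\tau\ln(7N)$. ∎

## C Proof of the result for equivariant layers

*Proof of Theorem 4.5.* Suppose $C=\sum_\ell c_\ell<n^{1/2-\gamma}\le p^{m/2-12}$. Take $q=p^{m/2-2}$ and $M=\lfloor(n-1)/N\rfloor$. Then $N=p^{m/2-1}$ and $M\ge p(N+2)$. Let $u_0=M\mathbf 1+e$, where $e$ is a fixed multiset of $n-MN\le N$ letters.

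By equivariance, the hidden value of a token depends only on its letter and on the input multiset. Let $h^\ell(a)$ be the value of letter $a$ after $\ell$ layers on $u_0$. Call a multiset $u\ge\mathbf 1$ of size $n$ *matching* if it produces the same values $h^\ell(a)$ for all $\ell$ and $a$.

**Moves.** The *colour* of $I\subseteq A$ records $|I|$ and, for each $\ell$, the state of the scan of layer $\ell$ after reading the values $h^{\ell-1}(a)$, $a\in I$, in a fixed order. There are at most $(N+1)2^C$ colours. A *move* is a vector $\mathbf 1_J-\mathbf 1_I$, where $I$ and $J$ have the same colour.

We claim that if $u\ge2\cdot\mathbf 1$ is matching, then so is $u'=u+\mathbf 1_J-\mathbf 1_I$. Assume inductively that $u'$ produces $h^{\ell-1}$, and fix a letter $a$. List $u$ so that it starts with $I$ and ends with a further copy of $a$. Replacing the prefix by $J$ gives a listing of $u'$. The scan of layer $\ell$ has the same state after both prefixes and then reads the same suffix. It therefore returns $h^\ell(a)$ in both cases. This proves the claim.

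**The path.** Let $V$ be the real span of the moves. Any set of more than $C+\log_2(N+1)$ letters has two subsets of the same colour, so it supports a nonzero move. On the other hand, $V$ has a complement spanned by coordinate vectors, and these coordinates support no nonzero move. Hence
$$\operatorname{codim}V\le C+\log_2(N+1)\le N/p^7 .$$
Take $\theta$ and $v$ from Lemma 3.4. Moves are closed under negation, so we can write $Mv=\sum_j\alpha_jz_j$ with at most $N$ moves $z_j$ and all $\alpha_j\ge0$.

Let $t$ increase from $0$ to $1$, and follow $z(t)=\sum_j\lfloor t\alpha_j\rfloor z_j$, performing simultaneous jumps one after another. Each step adds one move. Each coefficient stays within $1$ of $t\alpha_j$, so the current vector stays within $N$ of $tMv$ in the maximum norm. All multiplicities in $u_0+z(t)$ therefore remain at least $M/p-N\ge2$. By the claim, $u_0+z(1)$ is matching.

Outside $H_\theta$, this multiset has at most $4MN/p+N^2+N=o(n)$ elements. Listings of $u_0$ and $u_0+z(1)$ that end with the same letter form a fooling pair. ∎

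## D Proof of the result for positional encodings

*Proof of Theorem 4.6.* Suppose the budget is at most $C=n^{1/5-\gamma}$. Then $1\le C\le n^{1/5}/p^2$. Take $q=n$ in Lemma 3.3. For $Y\in\mathbb F_p^n$, let $X(Y)$ have the token $(s_i,Y_i)$ at position $i$.

Call $Y$ *flat* if $f(X(Y))\le2/p$. A uniform $Y$ is flat with probability at least $1/2$. Indeed, Lemma 3.3 handles hyperplanes whose equation does not involve the label. Every other hyperplane contains a $\mathrm{Binomial}(n,1/p)$ number of tokens, so the Chernoff bound and a union bound apply.

Hence there is a transcript such that a uniform $Y$ is flat and has this transcript with probability at least $2^{-C-1}$. Fix it. Write its frozen maps as $\sigma_i:\mathbb F_p\to G$, where $|G|\le2^C$. Until we fix $Y$ below, it is uniform on all of $\mathbb F_p^n$.

**Blocks.** For a set $R$ of positions, let $S_R=\sum_{i\in R}\sigma_i(Y_i)$. Put $\delta=1/(2p^2)$ and $T=\lceil8pC^{3/2}\sqrt n\,\rceil$. Build disjoint blocks $R_1,\dots,R_T\subseteq\{1,\dots,n-1\}$ one after another. Each block $R$ starts empty. We add unused positions for as long as one of them raises the entropy of $S_R$ by more than $\delta$ bits. This entropy is at most $C$, so $|R|\le2p^2C$. Together, the blocks contain $O(p^3C^{5/2}\sqrt n)=o(n)$ positions. Call the other positions below $n$ *free*.

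Let $R$ be a block and $i$ a free position. The mutual information between $Y_i$ and $S_R+\sigma_i(Y_i)$ equals the entropy gained by adding $i$ to $R$, so it is at most $\delta$. A value of $S_R+\sigma_i(Y_i)$ that rules out some label lowers the entropy of $Y_i$ by at least $\log_2\frac p{p-1}\ge1/p$. Such values therefore have probability at most $p\delta$. Conditioned on $Y_i=y$, they have probability at most $p^2\delta=1/2$.

Say that $R$ *can supply* $\Delta\in G$ if some relabelling of $R$ changes $S_R$ by exactly $\Delta$. We have shown that every block can supply any given element of
$$\mathcal D=\{\sigma_i(y)-\sigma_i(y'): i\text{ free},\ y,y'\in\mathbb F_p\}$$
with probability at least $1/2$. These events are independent for different blocks.

**Coordinates.** Let $B\subseteq\mathcal D$ be maximal among the sets whose subset sums are all distinct. Then $|B|\le C$. By maximality, for every free $i$ we can write
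$$\sigma_i(y)-\sigma_i(0)=\sum_{\Delta\in B}c_\Delta(i,y)\,\Delta,\qquad c_\Delta(i,y)\in\{-1,0,1\}.$$
Let $\Phi_\Delta(Y)=\sum_{i\text{ free}}c_\Delta(i,Y_i)$, and let $\bar\Phi_\Delta$ be its mean. Consider two conditions:

1. $|\Phi_\Delta(Y)-\bar\Phi_\Delta|\le p\sqrt{nC}$ for all $\Delta\in B$.
2. Each element of $B\cup(-B)$ can be supplied by at least $T/4$ blocks.

By Hoeffding's inequality, one of them fails with probability at most $2Ce^{-p^2C/2}+2Ce^{-T/8}<2^{-C-1}$. So we can fix a flat $Y$ that has the chosen transcript and satisfies both.

**Planting.** For uniform $\theta$, the labels $Y_i^\theta=\langle\theta,s_i\rangle$ are uniform and pairwise independent. Thus $\Phi_\Delta(Y^\theta)$ has mean $\bar\Phi_\Delta$ and variance at most $n$. Choose $\theta$ with $\sum_\Delta|\Phi_\Delta(Y^\theta)-\bar\Phi_\Delta|\le C\sqrt n$. Replacing $Y_i$ by $Y_i^\theta$ at all free positions subtracts
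$$\sum_{\Delta\in B}\big(\Phi_\Delta(Y)-\Phi_\Delta(Y^\theta)\big)\Delta$$
from the frozen sum. This is a sum of at most $pC^{3/2}\sqrt n+C\sqrt n\le T/4$ elements of $B\cup(-B)$. By condition 2, we can greedily assign these terms to distinct blocks that supply them. Relabelling those blocks restores the frozen sum.

The resulting $Y'$ agrees with $Y$ at position $n$, and all but $o(n)$ tokens of $X(Y')$ lie on $H_\theta$. By Lemma 2.3, $(X(Y),X(Y'))$ is a fooling pair. ∎

## E Proof of the result for continuous networks

*Proof of Theorem 4.7.* Let $\mathcal T:\mathbb T^n\to\mathbb R^Q$ be the continuous map that sends an input to its transcript. Choose disjoint blocks $J_0,\dots,J_Q$ of $Q+2$ positions each, with coordinate projections $\pi_j:\mathbb T^n\to\mathbb T^{Q+2}$.

We claim that some $\pi_j$ maps some fibre of $\mathcal T$ onto $\mathbb T^{Q+2}$. Suppose not. By compactness, every point of $\mathbb R^Q$ then has an open neighbourhood $O$ such that no $\pi_j$ is surjective on $\mathcal T^{-1}(O)$. The compact image of $\mathcal T$ has a finite open cover that refines these neighbourhoods and splits into $Q+1$ families of pairwise disjoint sets. For example, take the open vertex stars in the barycentric subdivision of a fine triangulation.

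Let $U_j$ be the preimage of the union of family $j$. Let $\omega_j$ be the pullback under $\pi_j$ of the top cohomology class of $\mathbb T^{Q+2}$, with $\mathbb Z_2$ coefficients. A punctured torus has no cohomology in the top degree, so $\omega_j$ vanishes on $U_j$. Since the open sets $U_j$ cover $\mathbb T^n$, the cup product $\omega_0\cdots\omega_Q$ vanishes. This contradicts the Künneth formula and proves the claim.

Fix such a fibre and block, and let $\sigma:\mathbb T\to\mathbb R^Q$ be the corresponding frozen map. Put $\Gamma(\alpha)=(\sigma(e^{2\pi i\alpha}),\alpha)\in\mathbb R^{Q+1}$. For a unit vector $t\in\mathbb R^{Q+2}$, let $\alpha_0=0$ and $\alpha_j=t_1^2+\dots+t_j^2$. The map
$$t\mapsto\sum_{j=1}^{Q+2}\operatorname{sgn}(t_j)\big(\Gamma(\alpha_j)-\Gamma(\alpha_{j-1})\big)$$
is continuous and odd. By the Borsuk–Ulam theorem it has a zero. The increments of $\Gamma$ over all intervals add up to $(0,1)$. At the zero, the increments over the intervals with $t_j>0$ therefore add up to $(0,\tfrac12)$.

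By the claim, the fibre contains an input whose chosen block includes the tokens $e^{2\pi i\alpha_{j-1}}$ for all $j$ with $t_j>0$. Replace each of them by $e^{2\pi i\alpha_j}$. This preserves the frozen sum and multiplies the product of the tokens by $-1$. Lemma 2.3 holds for real sums with the same proof, so the outputs outside the block do not change. The two products are at distance $2$, so the error is at least $1$ on one of the two inputs. ∎
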